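\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}

\begin{document}

\title{Guided Training with Separating Directions:\\ The Rescale Factor is $\sqrt n$ up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint Guided Gradient Descent (\texttt{CGGD}) adds to each gradient step a correction that is longer by a fixed rescale factor. Its guarantee requires the direction of the shortest path to the feasible region, which is rarely available. This work asks how large the factor must be when the region is convex and only a separating direction is known, such as the gradient of one violated constraint. For $n$ weights, a factor $O(\sqrt{n\log n})$ is shown to suffice, whatever the number and conditioning of the constraints. The iterates then approach the feasible region for every sequence of loss gradients, and they approach the constrained minimisers when the loss is convex. No factor below $\sqrt n$ suffices, even for box constraints. The proof rests on a new result for convex body chasing. Rough bounds on the speed of the comparison path reduce the competitive ratio from $\Theta(n)$ to $O(\sqrt{n\log n})$, for any number of arbitrary convex requests.
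\end{abstract}

\section{Introduction}

Domain knowledge often takes the form of hard inequality constraints on a model. Penalty terms can enforce them, but the required weight depends on the problem. Van Baelen and Karsmakers \cite{CGGD} proposed \texttt{CGGD} to avoid this tuning. The constraints supply a direction, and the step in that direction is $1.5$ times as long as the gradient step, so the constraints prevail whatever the loss does. Their analysis uses the direction of the shortest path to the feasible region. They note that this condition is not necessary.

For a conjunction of many constraints, finding the shortest path means solving a projection problem. What is readily available is the gradient of some violated constraint. This study considers convex feasible regions, such as those given by convex constraints on the outputs of a linear final layer. The question is whether one rescale factor can still serve all problems, and how large it has to be.

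Two lines of earlier work are relevant. The first uses separating directions for optimisation. Polyak's switching method \cite{Polyak} and the infeasible projections of \cite{Garber} suspend the loss steps while feasibility is restored. They therefore do not show how to overcome a loss that keeps acting.

The second line is convex body chasing \cite{FL}, where a point has to visit convex sets that are revealed one at a time. Its movement is compared with that of the best path in hindsight. In Euclidean $\R^n$, the Steiner point gives the ratio $O(\min\{n,\sqrt{n\log T}\})$ for $T$ requests \cite{AGGT,Sellke}. Christianson \cite{Christianson} proved that order $n$ is unavoidable when $T$ is unrestricted. For nested sets, the ratio $O(\sqrt{n\log n})$ of \cite{BKLLS} was recently improved to the optimal $O(\sqrt n)$ \cite{Nested}. In \texttt{CGGD} the loss keeps moving the target, so the sets are not nested. These results then lead to a factor of order $n$, or to one that grows with the number of iterations.

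Two contributions are made: (a) the smallest rescale factor that works for all convex feasible regions is determined up to a factor $O(\sqrt{\log n})$, and (b) the ratio $O(\sqrt{n\log n})$ is obtained for chasing arbitrary convex sets when the speed of the comparison path is roughly known.

\section{Constraint Guided Gradient Descent with Separating Directions}

The aim is to minimise a loss $L$ over a \textbf{feasible region} $FR\subset\R^n$, where $n\ge2$. With $g_k$ the gradient of the loss at iteration $k$, the update step of \cite{CGGD} reads
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\eta_k\bigl(g_k+R\,u_k\max\{\varepsilon,\|g_k\|\}\bigr).
\end{equation}
Here $\varepsilon>0$ is fixed, $\|\cdot\|$ is the Euclidean norm, $R$ is the rescale factor and $u_k$ is the direction supplied by the constraints.

At iteration $k$ the constraints return a vector $a_k$. If $w_k\in FR$, then $a_k=0$. Otherwise $a_k$ is an arbitrary \textbf{separating direction}, that is, a unit vector with $\ip{a_k}{z-w_k}\le0$ for all $z\in FR$. If $FR$ is defined by convex inequalities, the normalised gradient of any violated one qualifies. No constraint values are returned.

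A \textbf{direction rule} computes $u_k$, with $\|u_k\|\le1$, deterministically from $a_0,\ldots,a_k$. It knows $n$, $R$ and the sequence $(s_k)$ below. It sees neither the weights nor the gradients, so it cannot simply cancel the loss step. An unobserved translation of $FR$ has the same effect as a loss step, and the model therefore also describes drifting constraints.

\begin{Assumption}\label{ass}
The set $FR$ is compact and convex with non-empty interior. The step sizes are $\eta_k=s_k/\max\{\varepsilon,\|g_k\|\}$, where $(s_k)$ is a given positive non-increasing sequence with $s_k\to0$ and $\sum_ks_k=\infty$.
\end{Assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] For $R\ge C\sqrt{n\log n}$ there is a direction rule with the following property. For every $FR$, every $w_0$, all separating directions and all vectors $g_k$, infinitely many iterates lie in $FR$ and $\dist(w_k,FR)\to0$. If each $g_k$ is a subgradient at $w_k$ of a convex function $L:\R^n\to\R$, then also $\dist(w_k,\argmin_{FR}L)\to0$.
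\item[(ii)] Let $R<\sqrt n$ and $FR=[-1,1]^n$. For every direction rule there are a point $w_0$, vectors $g_k$ of norm $\varepsilon$ and normals $a_k$ of violated constraints such that $\dist(w_k,FR)>1$ for all $k$.
\end{enumerate}
\end{theorem}

The proof (Appendix A) treats \eqref{eq:update} as a pursuit. The loss moves the feasible region at unit speed, and the rule follows at speed $R$ while being told only a half-space that contains its target.

An example shows why the obvious rule $u_k=a_k$ fails for every $R$. Let $n=2$, $\varepsilon\le1$ and $L(w)=-w^{(1)}$. Take the constraints $\alpha w^{(1)}\pm w^{(2)}\le0$ and $w^{(1)}\ge-1$, with $0<\alpha<1/R$. The first coordinate of each unit normal is at most $\alpha$. Hence $w^{(1)}$ grows by at least $(1-R\alpha)s_k$ in iteration $k$, and the iterates diverge from every initialisation. The rule of Theorem \ref{thm:main} combines past directions, and one factor serves all $\alpha$.

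\section{Results on Convex Body Chasing}

An online algorithm starts at $x_0\in\R^n$. In round $t\ge1$ it receives a closed convex set $K_t$ and a \textbf{speed limit} $\sigma_t\ge0$, and it chooses $x_t\in K_t$. A path $z=(z_0,\ldots,z_T)$ is \textbf{admissible} if $z_0=x_0$ and, for $1\le t\le T$, both $z_t\in K_t$ and $\|z_t-z_{t-1}\|\le\sigma_t$. Its length is $\len(z)=\sum_t\|z_t-z_{t-1}\|$. The endpoints $z_T$ of admissible paths form a compact convex set $Z_T\subset K_T$.

\begin{theorem}\label{thm:chase}
For $n\ge2$ and $1\le\Lambda\le e^n$ there is a deterministic online algorithm that chooses $x_t\in Z_t$ as long as $Z_t\neq\emptyset$, and that satisfies
\[
\sum_{t=1}^T\|x_t-x_{t-1}\|\le C'\sqrt{n\log(n\Lambda)}\,\len(z)+\frac1\Lambda\sum_{t=1}^T\sigma_t
\]
for every $T$ and every admissible path $z$. The constant $C'$ is absolute.
\end{theorem}

If the speed limits add up to at most $\Lambda\len(z)$, the ratio is thus $O(\sqrt{n\log(n\Lambda)})$. This is $O(\sqrt{n\log n})$ for polynomial $\Lambda$, and it remains $o(n)$ for $\Lambda=e^{o(n)}$. Table \ref{tab} compares the settings. The lower bound $\sqrt n$ of \cite{FL} uses nested faces of a cube, so it also applies with speed limits: take $\sigma_1=\sqrt n$ and $\sigma_t=0$ afterwards.

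\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Requests & Lower bound & Upper bound\\
\midrule
Nested & $\sqrt n$ \cite{FL} & $O(\sqrt n)$ \cite{Nested}\\
Arbitrary, with speed limits & $\sqrt n$ \cite{FL} & $O(\sqrt{n\log n})$, Theorem \ref{thm:chase}\\
Arbitrary & $\Omega(n)$ \cite{Christianson} & $n$ \cite{Sellke}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios for an unrestricted number of requests. In the second row, the speed limits may overestimate the length of the path by a factor $n^{O(1)}$.}
\label{tab}
\end{table}

The proof (Appendix B) starts, as in \cite{Sellke}, from the conjugate $h$ of a work function. A Steiner point is the slope in $v$ of the Gaussian average of $h(g)$ with weight $1+\ip vg/S^2$, where $S^2$ is the variance. The cost is of order $S\sqrt n$, and keeping the weight positive at a typical $g$ for all $\|v\|\le1$ requires $S\approx\sqrt n$. Here $S\approx\sqrt{\log n}$ is used instead, and the weight is modified on the rare event where it is far from $1$. The average is then no longer concave in $v$. The defect turns out to be a mean-zero noise of very small variance. It is stored in an auxiliary random vector and removed by a weak linear feedback.

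\section{Conclusion}

With separating directions, \texttt{CGGD} still admits a rescale factor that depends on neither the loss nor the convex constraints. That factor cannot be a constant: it lies between $\sqrt n$ and $O(\sqrt{n\log n})$. The remaining gap of $\sqrt{\log n}$ is open. The direction rule is defined through a variational problem, and no claim is made that it can be evaluated efficiently. Non-convex feasible regions are not covered.

\appendix

\section{Proof of Theorem \ref{thm:main}}

This appendix uses Theorem \ref{thm:chase} with $\Lambda=1$. As long as an admissible path exists, that algorithm moves at most $A\sum_t\sigma_t$, where $A=1+C'\sqrt{n\log n}$. For part (i), assume $R\ge202A$.

Write $B[x,r]$ for the closed ball with centre $x$ and radius $r$, and put
\[
x_k=-R\sum_{j<k}s_ju_j,\qquad y_k=-w_0+\sum_{j<k}\eta_jg_j .
\]
Then $w_k=x_k-y_k$ and $\|y_{k+1}-y_k\|\le s_k$. The rule knows $x_k$ and may choose any $x_{k+1}\in B[x_k,Rs_k]$. The \emph{time} from iteration $j$ to iteration $k$ is $\tau(j,k)=\sum_{j\le i<k}s_i$. To \emph{walk} to a point means to move there along a segment as fast as possible, using at least one iteration. A walk of length $\ell$ that starts at iteration $j$ takes time at most $\ell/R+s_j$.

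Let $H_j=\{x:\ip{a_j}{x-x_j}\le-Rs_j\}$ if $a_j\ne0$, and $H_j=\R^n$ otherwise. A sequence $(z_j)$ is \emph{consistent} on a range of iterations if $z_j\in H_j$ and $\|z_{j+1}-z_j\|\le s_j$ there. Let $F^\delta=\{z:B[z,\delta]\subset FR\}$. Applying the separation inequality to $z+\delta a_j$ shows that
\begin{equation}\label{eq:consistent}
(z+y_j)_{j\ge k}\text{ is consistent whenever }z\in F^\delta\text{ and }\delta\ge Rs_k .
\end{equation}
Fix a ball $B[\bar z,\varrho]\subset FR$ and let $c=\operatorname{diam}(FR)/\varrho\ge2$. For $\delta\le\varrho$, every $z\in FR$ is within $c\delta$ of the point $z+(\delta/\varrho)(\bar z-z)\in F^\delta$. The rule does not use $\bar z$, $\varrho$ or $c$.

\begin{Definition}[Search]
A search of radius $r$ that begins at iteration $j_1$ starts a new copy of the chasing algorithm at $o=x_{j_1}$. At iteration $j_m$ it \emph{succeeds} if $a_{j_m}=0$. Otherwise it submits the set $H_{j_m}$, with speed limit $r$ if $m=1$ and $\tau(j_{m-1},j_m)$ if $m>1$. It \emph{fails} if no admissible path remains. If one remains, it walks to the point chosen by the algorithm, and $j_{m+1}$ is the iteration of arrival.
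\end{Definition}

The first lemma shows that a search ends before the target can move far.

\begin{Lemma}\label{lem:search}
A search of radius $r$ ends within time $0.01r$, at a point of $B[o,1.01r]$. If it fails, then every sequence that is consistent during the search has $\|z_{j_1}-o\|>r$.
\end{Lemma}
\begin{proof}
The point $x_{j_{m+1}}$ lies in $H_{j_m}$, so the walk to it has length $\ell\ge Rs_{j_m}$ and takes time at most $2\ell/R$. Hence $\tau=\tau(j_1,j_{m+1})$ satisfies
\[
\tau\le\frac{2A}{R}(r+\tau)\le\frac{r+\tau}{101},
\]
which gives $\tau\le0.01r$. Since $\sum_ks_k=\infty$, the search ends. Each $x_{j_m}$ is the endpoint of an admissible path, so it lies within $1.01r$ of $o$. Finally, a consistent sequence with $\|z_{j_1}-o\|\le r$ gives the admissible path $(o,z_{j_1},z_{j_2},\ldots)$, which rules out failure.
\end{proof}

\begin{Definition}[Epoch]
An epoch begins at an iteration $k_0$, with $o=x_{k_0}$ and $\delta=Rs_{k_0}$. It runs searches of radii $\delta,2\delta,4\delta,\ldots$, walking back to $o$ after each failure, until a search succeeds at an iteration $k_1$. Let $K$ be the closed convex set of endpoints of sequences that are consistent from $k_0$ to $k_1$. Let $o'$ be the projection of $o$ onto $K$, or $o'=o$ if $K$ is empty. The epoch ends with a walk to $o'$, which arrives at an iteration $k_2$.
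\end{Definition}

The direction rule runs one epoch after another. The final projection onto a superset of the target is an infeasible projection in the sense of \cite{Garber}. The second lemma shows that the epochs approach $FR$ and become short.

\begin{Lemma}\label{lem:epoch}
Every epoch ends. Along the sequence of epochs, $\dist(w_{k_0},FR)$ and $\tau(k_0,k_2)$ tend to $0$.
\end{Lemma}
\begin{proof}
The return walk after a failed search of radius $r$ takes time at most $1.01r/R+\delta/R\le0.01r$. Summing over the radii shows that the search of radius $r$ ends within time $0.03r$ of $k_0$. If all searches failed, then $(\bar z+y_j)$ would eventually be consistent by \eqref{eq:consistent}. For large $r$ it would also lie in $B[o,r]$ at the start of the search, contradicting Lemma \ref{lem:search}.

Consider now an epoch with $\delta\le\varrho$, and let $r$ be its successful radius. Put
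\[
\Delta=\dist(o-y_{k_0},F^\delta),\qquad \hat\Delta=\dist(o-y_{k_1},F^\delta),
\]
so that $|\hat\Delta-\Delta|\le0.03r$. Success gives $\hat\Delta\le1.01r+c\delta$. By \eqref{eq:consistent}, $K$ contains $F^\delta+y_{k_1}$, and therefore
\begin{equation}\label{eq:fejer}
\|o'-y_{k_1}-z\|^2\le\|o-y_{k_1}-z\|^2-\|o'-o\|^2\qquad\text{for all }z\in F^\delta .
\end{equation}
In particular $\|o'-o\|\le\hat\Delta$. The last walk thus has length at most $2.02r+c\delta$ and takes time at most $0.02r+c\delta$. The sets $F^\delta$ grow as $\delta$ decreases, so the value $\Delta'$ of $\Delta$ in the next epoch satisfies
\[
\Delta'\le\sqrt{\hat\Delta^2-\|o'-o\|^2}+0.02r+c\delta .
\]

If $r>\delta$, the search of radius $r/2$ failed. By Lemma \ref{lem:search}, every sequence that is consistent from $k_0$ to $k_1$ then stays at distance at least $0.47r$ from $o$. Hence $\|o'-o\|\ge0.47r$ and $\Delta\ge0.47r$.

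If $r\ge100c\delta$, then $\hat\Delta\le1.02r$ and $\Delta\le1.05r$. The square root is at most $\hat\Delta-0.1r$, so $\Delta'\le\Delta-0.04r\le0.97\Delta$. If $r<100c\delta$, then $\Delta'\le1.03r+2c\delta\le105c\delta$. As $\delta\to0$, it follows that $\Delta\to0$. Consequently $r\le\max\{\delta,3\Delta\}\to0$ and $\tau(k_0,k_2)\le0.05r+c\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Every epoch contains the feasible iterate $w_{k_1}$. During an epoch the weights move at most $(R+1)\tau$, where $\tau=\tau(k_0,k_2)$. Lemma \ref{lem:epoch} therefore gives $\dist(w_k,FR)\to0$.

Suppose that $L$ is convex, with set of minimisers $W^*$ and minimum $L^*$ on $FR$. The iterates are bounded, so $\eta_k\ge s_k/M$ for some $M$. In an epoch with $\delta\le\varrho$, put $\hat w=o'-y_{k_1}$. Then
\[
o-y_{k_1}=w_{k_0}-\sum_{k_0\le k<k_1}\eta_kg_k,\qquad w_{k_2}=\hat w-\sum_{k_1\le k<k_2}\eta_kg_k .
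\]
Both $w_{k_0}$ and $\hat w$ are within $(R+2)\tau$ of every iterate of the epoch. Expanding the squares and using \eqref{eq:fejer} gives, for $z\in F^\delta$,
\begin{equation}\label{eq:descent}
\|w_{k_2}-z\|^2\le\|w_{k_0}-z\|^2-2\sum_{k_0\le k<k_2}\eta_k\bigl(L(w_k)-L(z)\bigr)+(2R+5)\tau^2 .
\end{equation}
Fix $\gamma>0$. Choose $\alpha>0$ so small that $Z=(1-\alpha)W^*+\alpha\bar z$ is within Hausdorff distance $\gamma$ of $W^*$ and $L\le L^*+\gamma$ on $Z$. In all late epochs, $Z\subset F^\delta$.

Call an epoch good if one of its iterates has $L(w_k)\le L^*+2\gamma$. By \eqref{eq:descent}, a late epoch that is not good decreases the squared distance to $Z$ by at least $\gamma\tau/M$. The durations $\tau$ are not summable, so infinitely many epochs are good. The ends of good epochs accumulate only in $\{w\in FR:L(w)\le L^*+2\gamma\}$. Let $\omega(\gamma)$ be the largest distance from a point of this set to $W^*$. Since the other late epochs do not increase the distance to $Z$,
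\[
\limsup_{k}\dist(w_k,W^*)\le\omega(\gamma)+2\gamma .
\]
By compactness, the right-hand side tends to $0$ with $\gamma$.

(ii) The argument is a moving version of the cube example in \cite{FL}. Let $\beta=1/\sqrt n$. A rule can imitate any smaller factor by shortening $u_k$, so assume $\beta<R<\sqrt n$. Choose $\ell_0>2$ such that
\[
(\sqrt n-\beta)(\ell-2)\ge(R-\beta)\ell\qquad\text{for all }\ell\ge\ell_0 .
\]
Each coordinate of $g_k$ will be $\pm\varepsilon\beta$, so each coordinate of $y_k$ moves by $\pm\beta s_k$. The points $x_k$ depend only on the vectors $a_k$, and these signs can therefore be fixed afterwards.

For each $i$, keep two candidate values $c_i\pm\ell_i$ of $y_k^{(i)}$, where $\ell_i$ grows by $\beta s_k$ in iteration $k$. Initially $c_i=0$ and $\ell_i=\ell_0$. A stage begins by choosing an index $i$ with the largest value $\ell=\ell_i$, and a sign $\epsilon$ with $\epsilon(c_i-x_k^{(i)})\ge0$. Coordinate $i$ is committed to the candidate with this sign, so $-\epsilon w_k^{(i)}\ge\ell$. While $-\epsilon w_k^{(i)}>2$, that coordinate of $y_k$ keeps its direction and the constraints return $a_k=-\epsilon e_i$. Once $-\epsilon w_k^{(i)}\le2$, set $c_i=y_k^{(i)}$ and $\ell_i=0$, and begin the next stage in the same iteration.

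A stage that ends lasts for a time $\tau\ge(\ell-2)/(R-\beta)$. It changes $\sum_i\ell_i$ by $(n-1)\beta\tau-\ell$, which is non-negative if $\ell\ge\ell_0$. By induction, every stage begins with $\sum_i\ell_i\ge n\ell_0$, and hence with $\ell\ge\ell_0$. Signs that are never committed can be chosen freely. This defines $w_0$ and all $g_k$, and every iterate has a coordinate of absolute value larger than $2$.
\end{proof}

\section{Proof of Theorem \ref{thm:chase}}

Let $C_0\ge256$ be a large absolute constant, to be fixed in Lemma \ref{lem:moments}, and put
\[
p=C_0n^4\Lambda^2,\qquad\kappa=\frac1{8p},\qquad b=64p,\qquad S=\sqrt{48\log p},\qquad d=n+3 .
\]
Throughout, $v$ ranges over the open unit ball of $\R^n$ and $\Gamma_v=I-\kappa vv^\top$. The $L^q$ norm of a random variable is written $\|\cdot\|_{L^q}$.

Define the convex $C^1$ function
\[
\varphi(y)=\begin{cases}\frac12e^{2y+1},&y\le-\frac12,\\ 1+y,&|y|\le\frac12,\\ \frac32e^{(2y-1)/3},&y\ge\frac12.\end{cases}
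\]
It satisfies $\frac23\varphi\le\varphi'\le2\varphi$ and, almost everywhere, $0\le\varphi''\le4\varphi$. Let $\gamma_v(g,y)$ be the centred Gaussian density on $\R^n\times\R$ with $\operatorname{Cov}(g)=S^2I$, $\operatorname{Var}(y)=S^{-2}$ and $\operatorname{Cov}(g,y)=v$. With $\zeta$ a standard normal variable, put
\[
\rho_j(v,g)=\frac{1}{\E\varphi(\zeta/S)}\int\varphi^{(j)}(y)\gamma_v(g,y)\,dy,\qquad m_j=\int\rho_j(v,g)\,dg
\]
for $j=0,1,2$. The numbers $m_j$ do not depend on $v$. Moreover, $m_0=1$, $m_1\in[\frac23,2]$ and $0\le\rho_2\le4\rho_0$. Derivatives of $\gamma_v$ are polynomial multiples of $\gamma_v$. Hence the $\rho_j$ are smooth, and the $L^1(dg)$ norms of all their derivatives are locally bounded in $v$.

Let $\nu_v$ be the law with density $\rho_0(v,\cdot)$. The first lemma shows that a change of $v$ in a direction $a$ moves all of its mass forward along $a$.

\begin{Lemma}\label{lem:family}
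The following statements hold.
\begin{enumerate}
\item[(i)] $\nabla_v\rho_j=-\nabla_g\rho_{j+1}$ for $j=0,1$, and $\nu_v$ has mean $m_1v$.
\item[(ii)] Let $f=\rho_1/\rho_0\in[\frac23,2]$. The flow of $\dot g=f(v+ta,g)\,a$ consists of diffeomorphisms that carry $\nu_v$ to $\nu_{v+ta}$.
\item[(iii)] $m_2\le\kappa^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Taking Fourier transforms gives Plackett's identity $\nabla_v\gamma_v=\nabla_g\partial_y\gamma_v$ \cite{Plackett}. Integration by parts in $y$ gives the first claim of (i). The mean of $\nu_v$ therefore has Jacobian $m_1I$, and it vanishes at $v=0$ because $\nu_0=N(0,S^2I)$.

The vector field in (ii) is smooth and bounded. By (i), $\rho_0(v+ta,\cdot)$ solves its continuity equation, which proves (ii).

For (iii), note that $\E\varphi(\zeta/S)\ge1$ by convexity, and that $\varphi''(y)\le2e^{|y|}\mathbf 1_{|y|>1/2}$. The Cauchy--Schwarz inequality gives
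\[
m_2\le2\bigl(2e^{2/S^2}\bigr)^{1/2}e^{-S^2/16}\le4p^{-3}\le\kappa^2 .\qedhere
\]
\end{proof}

By (ii), a vector $X$ with law $\nu_v$ can be coupled with a standard Gaussian vector $\zeta_n$ so that
\begin{equation}\label{eq:X}
\|X\|\le S\|\zeta_n\|+2 .
\end{equation}

\begin{Definition}[Dual class]
The class $\mathcal G_v$ consists of the random triples $(X,U,V)$, with $X\sim\nu_v$, $U\in\R^n$ and $V$ a positive semidefinite matrix, such that for all $\theta\in\R^n$:
\begin{enumerate}
\item[(a)] $\E[U\mid X]=0$;
\item[(b)] $\E[\exp(\ip\theta U-\frac12\theta^\top V\theta)\mid X]\le1$;
\item[(c)] $\E\ip\theta U^2\le\kappa\,\theta^\top\Gamma_v\theta$;
\item[(d)] $\|\theta^\top V\theta\|_{L^p}\le b\,\theta^\top\Gamma_v\theta$.
\end{enumerate}
\end{Definition}

The class contains $(X,0,0)$. Condition (c) makes $U$ small on average. The next lemma shows that (b) and (d) control its tails.

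\begin{Lemma}\label{lem:moments}
If $C_0$ is large enough, then $W=1+\|X\|+\|U\|$ satisfies $\|W\|_{L^{20d}}\le p^{3/4}$ for every $v$ and every triple in $\mathcal G_v$.
\end{Lemma}
\begin{proof}
Let $q=20d\le50n\le p$. For a unit vector $\theta$, put $N=\ip\theta U$ and $Q=\theta^\top V\theta$. Following the method of mixtures \cite{PKL}, apply (b) to $t\theta$ and average over a centred Gaussian $t$ of variance $1/b$. This gives
\[
\E\Bigl[\sqrt{\tfrac b{b+Q}}\,\exp\tfrac{N^2}{2(b+Q)}\Bigr]\le1 .
\]
By the Cauchy--Schwarz inequality and (d),
\[
\E\exp\tfrac{N^2}{4(b+Q)}\le\bigl(\E\sqrt{1+Q/b}\bigr)^{1/2}\le2 .
\]
Hence $\|N/\sqrt{b+Q}\|_{L^{2q}}=O(\sqrt q)$. Also $\|\sqrt{b+Q}\|_{L^{2q}}\le\sqrt{2b}$ by (d), so H\"older's inequality gives $\|N\|_{L^q}=O(\sqrt{qp})$. Summing squared coordinates in $L^{q/2}$, and using \eqref{eq:X} with $S^2\le48p$, yields $\|W\|_{L^q}\le C_1n\sqrt p$. The constant $C_1$ is absolute and does not depend on $C_0$. Take $C_0\ge C_1^4$.
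\end{proof}

Let $Z$ be a non-empty compact convex set, and let $h:\R^n\to\R$ be a supremum of affine functions whose gradients lie in $Z$. In particular, $h$ is Lipschitz. Let $Y$ be independent of all other variables, with density $\pi(g)\propto(1+\|g\|^2/\kappa)^{-d/2}$. This is a Student law with $\E Y=0$ and $\E\|Y\|^2=n\kappa$. Define
\begin{equation}\label{eq:psi}
H(g)=\E h(g+Y),\qquad\psi(v)=\frac1{m_1}\sup_{\mathcal G_v}\E H(X+U).
\end{equation}
The function $H$ is $C^1$ and Lipschitz, and $\psi$ is bounded. Adding $\ip z\cdot$ to $h$ adds $\ip zv$ to $\psi(v)$. The following two lemmas establish the main properties of $\psi$.

\begin{Lemma}\label{lem:concave}
The function $\psi$ is concave.
\end{Lemma}
\begin{proof}
Let $v$ range over a compact subset of the open ball and let $e$ be a small vector. The constants in $O(\cdot)$ below are uniform in $v$ and in the chosen triples. Choose one triple from $\mathcal G_{v+e}$ and one from $\mathcal G_{v-e}$, and let $(\bar X,\bar U,\bar V)$ be their mixture with equal weights. The mixture satisfies (a) and (b).

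Take $X\sim\nu_v$. Given $X$, let $\xi$ equal $2$ or $-2$, each with probability $\rho_2(v,X)/(8\rho_0(v,X))\le\frac12$, and let $\xi=0$ otherwise. Then $\E\xi^2=m_2$. The densities of $\bar X$ and of $X+\xi e$ are, respectively,
\begin{gather*}
\tfrac12\rho_0(v+e,g)+\tfrac12\rho_0(v-e,g),\\
\rho_0(v,g)+\tfrac18\bigl(\rho_2(v,g+2e)+\rho_2(v,g-2e)-2\rho_2(v,g)\bigr).
\end{gather*}
By Taylor's formula and Lemma \ref{lem:family}(i), both equal $\rho_0+\frac12\ip e{\nabla_g}^2\rho_2$ up to $O(\|e\|^4)$ in $L^1(dg)$. Couple $(X,\xi)$ with $\bar X$ so that the indicator $J$ of the event $X+\xi e=\bar X$ has $\Pr(J=0)=O(\|e\|^4)$. Take $(\bar U,\bar V)$ conditionally independent of $(X,\xi)$ given $\bar X$, and put
\[
U=\xi e+J\bar U,\qquad V=4ee^\top+J\bar V .
\]

It is checked next that $(X,U,V)\in\mathcal G_v$. Write $\alpha=\ip\theta v$ and $\beta=\ip\theta e$. Conditioning first on $(X,\xi,\bar X)$ proves (a). The same conditioning bounds the left-hand side of (b) by
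\[
\E[e^{\xi\beta-2\beta^2}\mid X]\le\cosh(2\beta)e^{-2\beta^2}\le1 .
\]
It also removes the cross term in $\E\ip\theta U^2$. Since $\frac12(\Gamma_{v+e}+\Gamma_{v-e})=\Gamma_v-\kappa ee^\top$,
\[
\E\ip\theta U^2\le m_2\beta^2+\kappa\,\theta^\top\Gamma_v\theta-\kappa^2\beta^2 ,
\]
and (c) follows from Lemma \ref{lem:family}(iii).

For (d), let $\|\theta\|=1$ and $\mu=1-\kappa\alpha^2-\kappa\beta^2\in[0.99,1]$. Then $\theta^\top\Gamma_{v\pm e}\theta=\mu\mp2\kappa\alpha\beta$. For $|t|\le1$ it holds that $\frac12(1+t)^p+\frac12(1-t)^p\le e^{p^2t^2/2}$. Together with $8p\kappa=1$ this gives
\[
\|\theta^\top\bar V\theta\|_{L^p}\le b\mu\exp\frac{\kappa\beta^2}{4\mu^2}\le b\Bigl(\mu+\frac{\kappa\beta^2}2\Bigr)=b\,\theta^\top\Gamma_v\theta-4\beta^2 .
\]
The triangle inequality now gives (d).

On the event $J=1$, the vectors $X+U$ and $\bar X+\bar U$ agree. Their fourth moments are bounded by Lemma \ref{lem:moments}. By H\"older's inequality, the two expectations of $H$ differ by $O(\Pr(J=0)^{3/4})$. Taking suprema,
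\[
\psi(v+e)+\psi(v-e)-2\psi(v)\le O(\|e\|^3).
\]
Divide a segment in the open ball into $2k$ equal parts and sum these second differences. At the midpoint, $\psi$ is at least the average of its endpoint values minus $O(1/k)$. Letting $k\to\infty$ shows that $\psi$ is midpoint concave. Being bounded, it is concave.
\end{proof}

\begin{Lemma}\label{lem:slope}
Every supergradient of $\psi$ lies in $Z$.
\end{Lemma}
\begin{proof}
By separation, it suffices to show that
\[
\psi(v+ta)-\psi(v)\ge t\min_{z\in Z}\ip az
\]
for every unit vector $a$ and all small $t>0$. After subtracting a linear function from $h$, the minimum may be taken to be $0$. Then $h$ is non-decreasing along $a$, so
\[
P(g):=\partial_aH(g)=\int\partial_ah(g')\,\pi(g'-g)\,dg'\ge0 .
\]
The inequality $\sqrt{1+\|g'+g\|^2}\le(1+\|g\|)\sqrt{1+\|g'\|^2}$, applied inside $\pi$, gives
\begin{equation}\label{eq:harnack}
(1+\|g\|/\sqrt\kappa)^{-d}P(0)\le P(g)\le(1+\|g\|/\sqrt\kappa)^{d}P(0).
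\end{equation}

Let $(X,U,V)\in\mathcal G_v$ and $v_t=v+ta$. Let $X_t$ be the image of $X$ under the flow of Lemma \ref{lem:family}(ii). Define matrices $T_t$ by $T_0=I$ and $\dot T_t=B_tT_t$, where
\[
B_t=-\kappa\,av_t^\top\Gamma_{v_t}^{-1}=-\kappa_t\,av_t^\top,\qquad\kappa_t=\frac\kappa{1-\kappa\|v_t\|^2}\le2\kappa .
\]
Both $T_t\Gamma_vT_t^\top$ and $\Gamma_{v_t}$ solve $\dot\Gamma=B_t\Gamma+\Gamma B_t^\top$ with the same initial value, so they are equal. Put $U_t=T_tU$. Since $X_t$ and $X$ determine each other, the triple $(X_t,U_t,T_tVT_t^\top)$ belongs to $\mathcal G_{v_t}$.

Both $X_t$ and $U_t$ move parallel to $a$. Therefore
\[
\frac{d}{dt}\E H(X_t+U_t)=\E\bigl[\bigl(f(v_t,X_t)-\kappa_t\ip{v_t}{U_t}\bigr)P(X_t+U_t)\bigr].
\]
Let $W=1+\|X_t\|+\|U_t\|$. The first factor is at least $\frac23-W/(4p)$. It is thus at least $\frac13$ when $W\le p$, and at least $-W$ always. Also $1+\|X_t+U_t\|/\sqrt\kappa\le pW$. By \eqref{eq:harnack}, the derivative is at least
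\[
P(0)\Bigl(\tfrac13p^{-2d}\Pr(W\le p)-p^d\,\E[W^{d+1}\mathbf 1_{W>p}]\Bigr).
\]
Lemma \ref{lem:moments} gives $\E W^{20d}\le p^{15d}$. Hence $\Pr(W\le p)\ge\frac12$ and $\E[W^{d+1}\mathbf 1_{W>p}]\le p^{1-4d}$. The bracket is at least $\frac16p^{-2d}-p^{1-3d}\ge0$. So $\E H(X_t+U_t)$ does not decrease, and taking the supremum over $\mathcal G_v$ gives $\psi(v_t)\ge\psi(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chase}]
Let $\lambda=2+S(\sqrt n+S)$. Since $\Lambda\le e^n$, it holds that $\lambda=O(\sqrt{n\log(n\Lambda)})$. While $Z_t\ne\emptyset$, put
\[
h_t(g)=\max\bigl\{\ip g{z_t}-\lambda\len(z):z=(z_0,\ldots,z_t)\text{ admissible}\bigr\}.
\]
Let $\psi_t$ be obtained from $h_t$ by \eqref{eq:psi}, and define the convex, $1$-Lipschitz function
\[
\Psi_t(x)=\sup_{\|v\|<1}\bigl(\psi_t(v)-\ip vx\bigr).
\]
By Lemmas \ref{lem:concave} and \ref{lem:slope}, $\psi_t$ has a supergradient in $Z_t$ at every $v$. Hence $\psi_t(v)=\min_{u\in Z_t}(\Psi_t(u)+\ip vu)$. This expression is convex in $u$ and linear in $v$, and $Z_t$ is compact and convex. The minimax theorem therefore gives
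\begin{equation}\label{eq:minimax}
\Psi_t(x)=\min_{u\in Z_t}\bigl(\Psi_t(u)+\|u-x\|\bigr).
\end{equation}
The algorithm takes $x_t$ to be the minimiser of least norm in \eqref{eq:minimax} for $x=x_{t-1}$.

Removing the last step of a path shows that $h_t(g)\le h_{t-1}(g)+\sigma_t(\|g\|-\lambda)_+$. By \eqref{eq:X} and Gaussian concentration,
\[
\E(\|X\|-\lambda)_+\le S\int_S^\infty e^{-r^2/2}\,dr\le e^{-S^2/2}\le\kappa .
\]
By (c), $\E\|U\|\le\sqrt{n\kappa}$, and the same bound holds for $\E\|Y\|$. Every triple in $\mathcal G_v$ thus satisfies
\[
\frac1{m_1}\E\bigl(\|X+U+Y\|-\lambda\bigr)_+\le\tfrac32\bigl(\kappa+2\sqrt{n\kappa}\bigr)\le\frac1\Lambda .
\]
It follows that $\Psi_t\le\Psi_{t-1}+\sigma_t/\Lambda$. Together with \eqref{eq:minimax},
\begin{equation}\label{eq:step}
\|x_t-x_{t-1}\|+\Psi_t(x_t)=\Psi_t(x_{t-1})\le\Psi_{t-1}(x_{t-1})+\frac{\sigma_t}\Lambda .
\end{equation}
Since $h_0(g)=\ip g{x_0}$, the initial value is $\Psi_0(x_0)=0$. For an admissible path $z$, the bound $h_T(g)\ge\ip g{z_T}-\lambda\len(z)$ gives $\Psi_T(x_T)\ge\psi_T(0)\ge-\frac32\lambda\len(z)$. Summing \eqref{eq:step} over $t$ yields
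\[
\sum_{t=1}^T\|x_t-x_{t-1}\|\le\tfrac32\lambda\len(z)+\frac1\Lambda\sum_{t=1}^T\sigma_t .\qedhere
\]
\end{proof}

\end{document}
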